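\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\newcommand{\F}{\mathcal{F}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\near}{near}
\DeclareMathOperator{\Range}{Range}
\DeclareMathOperator{\cl}{cl}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]
\newtheorem{mechanism}{Mechanism}[section]

\begin{document}

\title{Facility Location with Colluding Liars:\\ A $\sqrt n$ Threshold for Deterministic Mechanisms in General Metrics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider facility location with $n$ clients in a metric space, of whom at most $k$ are strategic. One of $m$ given facilities must be chosen so as to minimize the total distance. Gruszecki and Anshelevich showed that minimizing the reported cost yields good strong equilibria on a line, but may yield no strong equilibrium in other metrics. We ask what an \emph{arbitrary} deterministic mechanism can achieve if it must always have a strong equilibrium, and find that the answer changes abruptly at $k=\Theta(\sqrt n)$.

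For $k\le\sqrt n/12$, every metric space has such a mechanism with strong price of anarchy at most $15$, and at most $3+o(1)$ if $k=o(\sqrt n)$. For $k\ge5\sqrt n$, there is a finite metric space, with very many facilities, in which every such mechanism has strong price of stability at least $k/7$. A matching $O(k)$ bound is always achievable. When $k\log_2m\le n/20$, we obtain the ratio $1+O(k\log m/n)$. This error term has the optimal order among anonymous mechanisms once $k$ exceeds an absolute constant. Our mechanisms know the bound $k$ and let a client cast a veto ballot in place of a location. Our lower bounds allow arbitrary messages.
\end{abstract}

\noindent\textbf{Keywords:} Facility Location, Strong Equilibrium, Strong Price of Anarchy, Voting by Veto

\section{Introduction}

In strategic facility location, clients report their positions in a metric space, and a mechanism selects one facility from a finite list. Each client wants the facility nearby, while the designer wants a small total distance. In general metrics, deterministic strategyproof mechanisms cannot reconcile these goals: their approximation ratio is $\Omega(n)$ (see \cite{SV} and the discussion in \cite{GA}).

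Gruszecki and Anshelevich \cite{GA} proposed a way around this barrier. They assume that only $k$ of the $n$ clients, of unknown identity, are willing to lie, and they study equilibria in place of strategyproofness. Their mechanism $GM^*$ minimizes the reported cost. It always has a Nash equilibrium, and for $k<n/2$ its price of anarchy is at most $\frac{n+2k}{n-2k}$ in every metric.

The situation is much less clear when the liars can coordinate. On a line, $GM^*$ always has a strong equilibrium, and every strong equilibrium is within a factor $\min\{3,\frac{n+k}{n-k}\}$ of optimal. In other metrics, three liars whose preferences form a Condorcet cycle can leave $GM^*$ without any strong equilibrium \cite{GA}. This could be a defect of one mechanism, or it could be a limitation of the model. We therefore ask:
\begin{quote}
\emph{How many colluding liars can a mechanism tolerate in an arbitrary metric space, if a strong equilibrium must always exist and must have low cost?}
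\end{quote}
The bounds in \cite{GA} suggest that the answer is a constant fraction of the clients. We prove that, for deterministic mechanisms and a constant approximation ratio, it is $\Theta(\sqrt n)$.

\subsection{Our Contributions}

Call a deterministic mechanism \emph{$k$-solvable} if it has a strong equilibrium whenever at most $k$ clients are strategic. Table \ref{tab} lists our bounds on the strong price of anarchy (SPOA) and strong price of stability (SPOS) of such mechanisms.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|l|l|}
\hline
Range & Upper bound on SPOA & Lower bound on SPOS\\
\hline
$k\le\sqrt n/12$, any $m$ & $\min\{15,\ 3+O(\sqrt{k/n}+k^2/n)\}$ & $3-O(1/k+k/n)$ $^\dagger$\\
$k\ge5\sqrt n$, any $m$ & $O(k)$ & $k/7$\\
$k\log_2m\le n/20$ & $1+40\,k\log_2m/n$ & $1+k\log_2m/(36n)$ $^\dagger$\\
\hline
\end{tabular}
\caption{Upper bounds hold in every metric space, and lower bounds hold in a worst-case space. Entries marked $\dagger$ are for anonymous mechanisms and $k\ge632$.}
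\label{tab}
\end{table}

Our main result is the threshold in the first two rows (Theorems \ref{thm:general} and \ref{thm:lower}). As $k$ grows by a constant factor, the best possible guarantee jumps from at most $15$ to order $\sqrt n$, and from there on it is $\Theta(k)$. The lower bound of $k/7$ assumes neither anonymity nor monotonicity, allows any message space, and applies to the best strong equilibrium. In particular, if up to one percent of the clients may collude, then every mechanism that guarantees a strong equilibrium has worst-case ratio $\Omega(n)$, as a dictatorship does.

The lower bound needs many facilities. The last row shows that collusion is nearly harmless when $k\log m=o(n)$: strong equilibria always exist, and all of them are within $1+o(1)$ of optimal (Theorem \ref{thm:few}). For anonymous mechanisms and $k\ge632$, the factor $\log m$ cannot be removed (Theorem \ref{thm:anon}). No such factor arises for Nash equilibria.

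Our mechanisms are anonymous, and truthful clients simply report their locations. They differ from $GM^*$ in two respects: they are given the bound $k$, and they let a client cast a veto ballot in place of a location. The reported locations determine how hard each facility is to veto.

The role of $\sqrt n$ can be seen informally as follows. Suppose that each report places a token on its nearest facility. To deter the other liars from posing as truthful clients, one ballot must be able to cancel up to $k$ fake tokens. But then $k$ ballots can cancel $k^2$ genuine tokens, which is safe only if $k^2$ is below $n$. Our lower bound shows that every $k$-solvable mechanism has this weakness.

\subsection{Related Work}

The closest work is \cite{GA}, whose model we use, with $k$ as an upper bound on the number of liars. Most other work on the problem concerns strategyproof mechanisms, following \cite{PT}. With a given set of facilities, the best deterministic ratio on a line is $3$ \cite{FFG}, and random dictatorship achieves $3-2/n$ in every metric \cite{AP}. Chen, Gong, Fang and Nong \cite{CGFN} recently studied Nash equilibria when all clients are strategic and each names one facility. They show that the best deterministic price of anarchy is $2n-1$. Voters who always vote sincerely appear in \cite{EMOS}, and implementation with partially honest or faulty agents is studied in \cite{DS,El}. We are not aware of earlier bounds for strong equilibria with limited liars beyond the line.

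For a fixed set of players, voting by veto is a classical way to obtain strong equilibria \cite{Mu,Pe,Mo}. The general theory is that of effectivity functions \cite{MP,AK}. We take from it both the elimination procedure in Theorem \ref{thm:exist} and the blocking properties in Lemma \ref{lem:block}. Kizilkaya and Kempe \cite{KK1,KK2} use vetoes against plurality scores to obtain metric distortion $3$ with sincere voters, and study vetoes with general weights. The additional difficulty here is that the set of players is unknown. A liar can pass for a truthful client and thereby change the weights, so the games for different sets of liars must fit together.

Several of our tools come from elsewhere. The weights in Theorem \ref{thm:few} adapt the exponential and inverse sensitivity mechanisms of differential privacy \cite{MT,AD}. Privacy has been used to obtain truthfulness through randomization \cite{MT,NST}, whereas our mechanisms are deterministic. Theorem \ref{thm:lower} uses a tracing argument in the spirit of fingerprinting codes \cite{BS,BUV}, in a space modeled on the coset complexes of Kaufman and Oppenheim \cite{KO}. Theorem \ref{thm:anon} relies on the Kalton--Roberts theorem \cite{KR}, which is the only result from the literature that we use without proof.

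\section{Preliminaries and Notation}

We are given a metric space $(X,d)$, an ordered set $\F\subseteq X$ of $m\ge2$ facilities, a set $\C=\{1,\dots,n\}$ of clients, and an integer $1\le k\le n$. Let $F_0$ be the lowest-numbered facility. An \emph{instance} consists of a profile $v\in X^n$ of true locations and a set $L\subseteq\C$ of \emph{liars} with $|L|\le k$. Client $i$ has cost $d(v_i,A)$ if facility $A$ is chosen.

For a multiset $u$ of locations, let $\cost_u(A)=\sum_{x\in u}d(x,A)$, and let $GM^*(u)$ be the lowest-numbered facility minimizing it. We write $\cost=\cost_v$ and $O=GM^*(v)$. The triangle inequality gives
\begin{equation}\label{eq:tri}
n\,d(A,B)\le\cost(A)+\cost(B),\qquad \cost(A)\le\cost(B)+n\,d(A,B).
\end{equation}

A \emph{mechanism} gives each client a set of messages that contains $X$, and maps every tuple of messages to a facility, called the \emph{winner}. It may depend on $X,\F,n$ and $k$, but not on the instance. Each client $i\notin L$ sends $v_i$, while the liars may send any of their messages. The mechanism is \emph{anonymous} if all message sets are equal and the winner depends only on the multiset of messages.

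\begin{definition}
A choice of messages for $L$ is a \emph{strong Nash equilibrium (SNE)} if no nonempty $I\subseteq L$ can change its messages so that every member of $I$ has strictly smaller cost. A mechanism is \emph{$k$-solvable} if every instance has an SNE.
\end{definition}

\begin{definition}
The \emph{strong price of anarchy} of a $k$-solvable mechanism is the supremum, over instances, of $\cost(W)/\cost(O)$, where $W$ is the most expensive winner of an SNE. The \emph{strong price of stability} uses the cheapest winner of an SNE instead. We read $0/0$ as $1$.
\end{definition}

We write $z_+=\max\{z,0\}$ and $L+i=L\cup\{i\}$. For a vector $\mu\in\mathbb R^{\F}$ and $S\subseteq\F$, we put $\mu(S)=\sum_{A\in S}\mu(A)$. The unit vector of a facility $A$ is $\one_A$.

\section{Existence and Quality of Strong Equilibria}

We first give a general family of $k$-solvable mechanisms, and then choose its parameters to control the cost.

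\subsection{Veto Mechanisms}

A \emph{partial profile} is a multiset $u$ of locations with $n-k\le|u|\le n$. Let $h(u)=n-|u|$ be the number of missing reports.

\begin{definition}
A \emph{weight system} assigns to each partial profile $u$ a set $R_u\subseteq\F$, a vector $\mu_u\in\mathbb R_{\ge0}^{\F}$ that vanishes outside $R_u$, and a positive integer $Z_u$, such that:
\begin{enumerate}[label=(W\arabic*)]
\item $Z_u\mu_u$ is integral, and $\mu_u(\F)=h(u)+1/Z_u$.
\item If the partial profile $t$ is obtained from $u$ by deleting one location, then $R_u\subseteq R_t$, and there is $\gamma\in[0,1]$ with
\[
\mu_u(S)-1\le\gamma\,(\mu_t(S)-1)\qquad\text{for all }S\subseteq\F.
\]
\end{enumerate}
\end{definition}

Multiplying the factors $\gamma$ shows that (W2) holds for all partial profiles $t\subseteq u$, with $\gamma=1$ if $t=u$. We fix a valid factor $\gamma_{t,u}$ for each such pair.

\begin{mechanism}\label{mech}
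Each client sends a location or a \emph{ballot}. A ballot $i$ consists of a nominee in $\F$ and, for every partial profile $u$, a veto vector $y_i^u\in\mathbb R_{\ge0}^{\F}$ with $y_i^u(\F)\le1$. Let $u$ be the multiset of locations received.
\begin{enumerate}
\item If there is at least one ballot, all ballots have the same nominee, and this nominee lies in $R_u$, choose it.
\item Otherwise, choose the lowest-numbered \emph{survivor}, that is, a facility $A$ with $\sum_iy_i^u(A)<\mu_u(A)$.
\end{enumerate}
If more than $k$ ballots are cast, which happens in no instance, choose $F_0$.
\end{mechanism}

A survivor exists because the vetoes total at most $h(u)<\mu_u(\F)$. The mechanism is anonymous.

\begin{theorem}\label{thm:exist}
For every weight system, Mechanism \ref{mech} is $k$-solvable. Whatever the liars send, the winner lies in $R_t$, where $t$ is the multiset of locations of the truthful clients.
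\end{theorem}

\begin{proof}
The received multiset $u$ contains $t$, so the winner lies in $R_u\subseteq R_t$. It remains to construct an SNE when $L\ne\emptyset$.

Place $Z_t\mu_t(A)$ chips on each facility $A$, for a total of $|L|Z_t+1$. In turn, each liar removes the $Z_t$ remaining chips farthest from its true location, breaking ties arbitrarily. One chip is left, on some facility $W_0\in R_t$. Let $Z_te_i(A)$ be the number of chips that liar $i$ removed from $A$. Then $e_i(\F)=1$, and
\begin{equation}\label{eq:chips}
\sum_{i\in L}e_i(A)=\mu_t(A)\ \text{ for }A\ne W_0,\qquad e_i(A)>0\ \Longrightarrow\ d(v_i,A)\ge d(v_i,W_0).
\end{equation}
Among the facilities in $R_t$ that every liar weakly prefers to $W_0$, let $W$ minimize the total cost of the liars. Each liar $i$ casts the ballot with nominee $W$ and
\[
y_i^u=\gamma_{t,u}\,e_i+(\mu_u-\gamma_{t,u}\,\mu_t)_+\qquad\text{for }u\supseteq t,
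\]
and $y_i^u=0$ for other $u$. By (W2), the second term has total at most $1-\gamma_{t,u}$, so the ballot is valid. The winner is $W$.

Suppose that a coalition $I$ deviates and obtains a winner $A$ that all its members strictly prefer to $W$. Since $A\in R_t$, the choice of $W$ excludes $I=L$. So some liar still nominates $W$, and $A$ must be a survivor. The members of $I$ strictly prefer $A$ to $W_0$, so \eqref{eq:chips} gives $e_i(A)=0$ for $i\in I$ and $\sum_{i\in L\setminus I}e_i(A)=\mu_t(A)$. Let $u\supseteq t$ be the multiset received after the deviation. As $L\setminus I\neq\emptyset$,
\[
\sum_{i\in L\setminus I}y_i^u(A)\ge\gamma_{t,u}\mu_t(A)+\big(\mu_u(A)-\gamma_{t,u}\mu_t(A)\big)_+\ge\mu_u(A).
\]
Hence $A$ is not a survivor, a contradiction.
\end{proof}

To define weights, we use two scores that change slowly with the reports. Let $s_u(A)$ be the least integer $s\ge0$ such that
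\[
\cost_u(A)\le\cost_u(B)+s\,d(A,B)\qquad\text{for all }B\in\F.
\]
This is the number of extra clients at $A$ needed to make $A$ optimal. Also let
\[
\sigma_u(A)=\min_{B\in\F}\ \max\Big\{s_u(B),\ \big|\{x\in u:2d(x,B)<d(A,B)\}\big|\Big\},
\]
where locations are counted with multiplicity. Write $\near(x)$ for the lowest-numbered facility closest to $x$.

\begin{lemma}\label{lem:scores}
\begin{enumerate}[(a)]
\item Adding or deleting one location changes each of $s_u(A)$ and $\sigma_u(A)$ by at most $1$.
\item Both scores vanish at $GM^*(u)$. If $x$ is the $j$-th closest element of $u$ to $GM^*(u)$, then $\sigma_u(\near(x))\le j-1$.
\item Let $\Delta<n$. If $s_v(A)\le\Delta$, then $\cost(A)\le\frac{n+\Delta}{n-\Delta}\cost(O)$. If $\sigma_v(A)\le\Delta$, then $\cost(A)\le\rho(\Delta)\cost(O)$, where $\rho(\Delta)=\frac{(3n-\Delta)(n+\Delta)}{(n-\Delta)^2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
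(a) For $s$, use $|d(x,A)-d(x,B)|\le d(A,B)$. Both terms in the definition of $\sigma$ then change by at most $1$.

(b) Take $B=GM^*(u)$, so that $s_u(B)=\sigma_u(B)=0$. We have $d(\near(x),B)\le2d(x,B)$. So every location counted in the definition of $\sigma_u(\near(x))$ for this $B$ is strictly closer to $B$ than $x$ is.

(c) If $s_v(A)\le\Delta$, then \eqref{eq:tri} gives $\cost(A)\le\cost(O)+\frac\Delta n(\cost(A)+\cost(O))$, which is the first claim. For the second, let $B$ attain the minimum in $\sigma_v(A)$. At least $n-\Delta$ clients are at distance at least $d(A,B)/2$ from $B$. So \eqref{eq:tri} gives $\cost(A)\le(1+\frac{2n}{n-\Delta})\cost(B)$. Now apply the first claim to $B$.
\end{proof}

\subsection{A Bounded Number of Facilities}

\begin{theorem}\label{thm:few}
Let $\Delta=(4\lceil\log_2m\rceil+2)k$, and suppose $\Delta<n$. In every metric space there is an anonymous $k$-solvable mechanism with strong price of anarchy at most $\frac{n+\Delta}{n-\Delta}$. This is at most $1+40k\log_2m/n$ when $k\log_2m\le n/20$.
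\end{theorem}

\begin{proof}
Put $p=\lceil\log_2m\rceil$ and $\tau=4pk+1$. For a partial profile $u$, define
\[
f_u(A)=\big(\tau+h(u)-s_u(A)\big)_+,\qquad\omega_u(A)=f_u(A)^p,\qquad Z_u=\omega_u(\F),
\]
\[
R_u=\{A:f_u(A)>0\},\qquad\mu_u=\frac{h(u)\,\omega_u+\one_{GM^*(u)}}{Z_u}.
\]
Since $f_u(GM^*(u))\ge\tau$, the vector $\mu_u$ vanishes outside $R_u$, and (W1) holds.

For (W2), let $t$ be $u$ with one location deleted, and write $h=h(u)\le k-1$. By Lemma \ref{lem:scores}(a), $f_u\le f_t\le f_u+2$, so $R_u\subseteq R_t$. The triangle inequality for the $p$-norm gives
\[
Z_t^{1/p}\le Z_u^{1/p}+2m^{1/p}\le(1+4/\tau)Z_u^{1/p},
\]
and hence $Z_t\le e^{4p/\tau}Z_u$. Also,
\[
\frac{h+1/\tau}{h+1}\le1-\frac{1-1/\tau}{k}=1-\frac{4p}\tau\le e^{-4p/\tau}.
\]
Using $\omega_u(GM^*(u))\ge\tau$, we obtain the coordinatewise bound
\[
\mu_u\le(h+1/\tau)\frac{\omega_u}{Z_u}\le(h+1)\frac{\omega_t}{Z_t}\le\mu_t.
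\]
So (W2) holds with $\gamma=1$.

Now let $t$ be the multiset of truthful locations in an instance. By Theorem \ref{thm:exist}, an SNE exists, and every winner $W$ has $s_t(W)\le\tau+k-1$. By Lemma \ref{lem:scores}(a), $s_v(W)\le\tau+2k-1=\Delta$, and Lemma \ref{lem:scores}(c) gives the bound. For the last claim, $\Delta\le10k\log_2m\le n/2$, so the ratio is at most $1+4\Delta/n$.
\end{proof}

This cost bound holds whatever the liars send, so it also covers all Nash equilibria. Moreover, since $\mu_u\le\mu_t$ for $u\supseteq t$, this mechanism can be simplified: a ballot may be a single veto vector, with no nominee. Indeed, if the liars cast the vectors $e_i$, then $W_0$ wins. By \eqref{eq:chips}, any facility $A$ that a coalition strictly prefers to $W_0$ receives vetoes totaling $\mu_t(A)\ge\mu_u(A)$ from the other liars. In this form, the mechanism and an SNE can both be computed in polynomial time.

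\subsection{Arbitrarily Many Facilities}

To remove the dependence on $m$, we let each report support its nearest facility. When there are too many ballots for this to be safe, we put the excess weight on the fixed facility $F_0$.

\begin{lemma}\label{lem:tokens}
Let $\tau,g$ be positive integers with $\tau^2\ge32nk$, $\tau\ge64gk$ and $\tau+2k\le n/2$. There is an anonymous $k$-solvable mechanism such that the winner $W$ of any SNE satisfies
\[
\cost(W)\le\begin{cases}\rho(\tau+2k)\cost(O)\le15\cost(O)&\text{if }|L|\le g,\\(17+2n/g)\cost(O)&\text{if }|L|>g.\end{cases}
\]
\end{lemma}

\begin{proof}
For a partial profile $u$ with $h=h(u)$, define
\[
f_u(A)=\big(\tau+h-\sigma_u(A)\big)_+,\qquad\omega_u=\sum_{x\in u}f_u(\near(x))\,\one_{\near(x)},\qquad\pi_u=\frac{\omega_u}{\omega_u(\F)}.
\]
We have $f_u\le2\tau$. Since $|u|\ge\tau$, Lemma \ref{lem:scores}(b) gives $\omega_u(\F)\ge\sum_{j=1}^\tau(\tau-j+1)\ge\tau^2/2$. Let $a(h)=\min\{h,\,g(1+h/k)\}$ and $\bar a(h)=h-a(h)$, and set
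\[
Z_u=8k\,\omega_u(\F),\qquad\mu_u=a(h)\pi_u+\bar a(h)\one_{F_0}+\frac1{Z_u}\one_{GM^*(u)}.
\]
Take $R_u=\{A:f_u(A)>0\}$ if $h\le g$, and $R_u=\F$ otherwise. As $\bar a(h)=0$ for $h\le g$, the vector $\mu_u$ vanishes outside $R_u$. As $k\,a(h)$ is an integer, (W1) holds.

For (W2), let $t$ be $u$ with one location deleted, so that $h\le k-1$. Again $f_u\le f_t\le f_u+2$, which gives $R_u\subseteq R_t$. It also gives $\omega_u(S)\le\omega_t(S)+2\tau$ and $\omega_t(\F)\le\omega_u(\F)+2n$. Therefore
\[
\pi_u(S)\le\Big(1+\frac{4n}{\tau^2}\Big)\pi_t(S)+\frac4\tau\le\Big(1+\frac1{8k}\Big)\pi_t(S)+\frac4\tau.
\]
When $h$ increases by one, both terms in the definition of $a$ grow by a factor of at least $1+\frac1{2k}$, so $a(h+1)\ge(1+\frac1{2k})a(h)$. The same holds for $\bar a(h)=(h(1-g/k)-g)_+$, because $\bar a(h+1)\ge\frac{h+1}h\bar a(h)$ whenever $\bar a(h)>0$. Take $\gamma=1-\frac1{4k}$, so that $\gamma(1+\frac1{2k})\ge1+\frac1{8k}$. Since $a(h)\le2g$,
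\[
\mu_u(S)\le\gamma\mu_t(S)+\frac{8g}\tau+\frac1{8k}\le\gamma\mu_t(S)+1-\gamma.
\]
This is (W2), so Mechanism \ref{mech} with these weights is $k$-solvable.

Now fix an instance with truthful locations $t$. Call a facility $A$ \emph{good} if $f_t(A)>0$; for example, $GM^*(t)$ is good. A good facility has $\sigma_v(A)\le\tau+2k$, so its cost is at most $\rho(\tau+2k)\cost(O)\le15\cost(O)$. If $|L|\le g$, then every winner lies in $R_t$ and is good.

Suppose that $|L|>g$, and let $W$ be the winner of an SNE. Let $I$ be the set of liars who strictly prefer every good facility to $W$. We claim that $|L\setminus I|>g$. Otherwise $I\ne\emptyset$, and its members can cast ballots that nominate a good facility and put their entire veto on $F_0$. Let $u\supseteq t$ be the resulting multiset of locations. Then $\bar a(h(u))\le(h(u)-g)_+\le|I|$. A facility that is not good has $f_u=0$. So either its weight is zero, or it is $F_0$ and has weight $\bar a(h(u))$. In both cases it is not a survivor. The new winner is therefore good, and the deviation is profitable. This proves the claim.

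By the claim, some $i\in L\setminus I$ has $d(v_i,O)\le\cost(O)/g$. This liar satisfies $d(v_i,W)\le d(v_i,A)$ for some good $A$, so $d(W,O)\le2d(v_i,O)+d(O,A)$. By \eqref{eq:tri}, $n\,d(O,A)\le16\cost(O)$, and then $\cost(W)\le(17+2n/g)\cost(O)$.
\end{proof}

\begin{theorem}\label{thm:general}
In every metric space, and for any finite number of facilities, there is an anonymous $k$-solvable mechanism whose strong price of anarchy is at most
\begin{enumerate}[(a)]
\item $\min\{15,\ 3+O(\sqrt{k/n}+k^2/n)\}$, if $k\le\sqrt n/12$;
\item $768k+17$, for every $k\le n$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Apply Lemma \ref{lem:tokens} with $g=k$ and $\tau=\max\{\lceil\sqrt{32nk}\rceil,64k^2\}$. Since $k\le k^2\le n/144$, we have $\tau+2k\le\frac{\sqrt{32}}{12}n+3k<n/2$. Finally, $\rho(\Delta)=3+O(\Delta/n)$ for $\Delta\le n/2$.

(b) If $k\le n/288$, apply Lemma \ref{lem:tokens} with $\tau=\lceil n/3\rceil$ and $g=\lfloor n/(192k)\rfloor\ge n/(384k)$.

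If $k>n/288$, use the following weights with $Z_u=1$. For $h(u)=0$, let $R_u=\{GM^*(u)\}$ and $\mu_u=\one_{GM^*(u)}$. For $h(u)>0$, let $R_u=\F$ and $\mu_u=(h(u)+1)\one_{F_0}$. Then (W2) holds with $\gamma=0$ in the first case and $\gamma=1$ in the second. Without liars the winner is $O$. Otherwise the liars can jointly nominate $O$, so in an SNE some liar $i$ weakly prefers the winner $W$ to $O$. Then $d(W,O)\le2d(v_i,O)\le2\cost(O)$. By \eqref{eq:tri}, the ratio is at most $2n+1\le576k+1$.
\end{proof}

\section{Lower Bounds}

We now show that the jump between the two parts of Theorem \ref{thm:general} is unavoidable.

\begin{theorem}\label{thm:lower}
Let $5\sqrt n\le k\le n$. There is a finite metric space with a set of facilities in which every $k$-solvable mechanism has strong price of stability at least $k/7$.
\end{theorem}

We will divide the clients into $r=O(n/k)$ groups and place them close together, so that every nearby facility can be traced to some group. A client who suspects one group of lying must be able to exclude the facilities traced to that group. We then find $r$ clients who can each do this for a different group. Together they exclude every nearby facility.

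\subsection{Blocking}

Call the space \emph{rich} if, for every partition of $\F$ into possibly empty sets $S_1,S_2,S_3$, some point of $X$ is strictly closer to each facility of $S_a$ than to each facility of $S_b$ whenever $a<b$.

Every finite space can be enlarged to a finite rich space with the same facilities. Let $D_0$ be its diameter and $2\varepsilon$ its smallest positive distance. For each $f:\F\to\{0,1,2\}$, add a point at distance $D_0+\varepsilon f(A)$ from each facility $A$, and at distance $D_0$ from all other old and new points. The triangle inequality holds because all new distances lie in $[D_0,D_0+2\varepsilon]$.

In this subsection we fix a rich space and a $k$-solvable mechanism. For $|L|\le k$ and $v\in X^n$, the \emph{game $(L,v)$} is the one in which each $i\notin L$ sends $v_i$ and the members of $L$ choose their messages. Its outcome function does not depend on the entries of $v$ in $L$. Let $\Range(L,v)$ be its set of possible winners.

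A possibly empty coalition $G\subseteq L$ \emph{blocks} $S\subseteq\F$ if it has messages that keep the winner outside $S$ whatever $L\setminus G$ sends. Blocking is preserved when $G$ grows or $S$ shrinks, and no coalition blocks $\F$. Parts (b)--(d) of the next lemma are classical properties of strongly solvable game forms; see \cite{MP,AK}.

\begin{lemma}\label{lem:block}
Let $L\subseteq L'$ with $|L'|\le k$, let $G\subseteq L$, and let $G_1,G_2\subseteq L$ be disjoint. Parts (b)--(e) refer to the game $(L,v)$.
\begin{enumerate}[(a)]
\item If $G$ blocks $S$ in $(L',v)$, then it blocks $S$ in $(L,v)$. If $G$ blocks $S$ in $(L,v)$, then $G\cup(L'\setminus L)$ blocks $S$ in $(L',v)$.
\item If $G_1$ blocks $S_1$ and $G_2$ blocks $S_2$, then $G_1\cup G_2$ blocks $S_1\cup S_2$.
\item If $S_1\cap S_2=\emptyset$ and $G_1\cup G_2$ blocks $S_1\cup S_2$, then $G_1$ blocks $S_1$ or $G_2$ blocks $S_2$.
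\item For every $S$, either $G$ blocks $S$ or $L\setminus G$ blocks $\F\setminus S$.
\item If $W\in\Range(L,v)$ is the unique closest facility of every liar, then $W$ wins in every SNE.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), let the clients in $L'\setminus L$ send their entries of $v$. For (b), use both sets of blocking messages. For (e), if another facility wins, then $L$ can profitably deviate to $W$.

For (c), let $G_3=L\setminus(G_1\cup G_2)$ and $S_3=\F\setminus(S_1\cup S_2)$, and read indices modulo $3$. Place the members of $G_j$ so that they prefer $S_{j+1}$ to $S_{j+2}$, and $S_{j+2}$ to $S_j$. Take an SNE, and choose $j$ so that its winner lies in $S_{j+1}$. Every liar outside $G_j$ strictly prefers all of $S_j$ to this winner, so the equilibrium messages of $G_j$ block $S_j$. If $j=3$, then $L$ blocks $\F$ by (b), which is impossible. Hence $j\in\{1,2\}$.

For (d), let $G$ prefer $\F\setminus S$ to $S$, give $L\setminus G$ the opposite preference, and take an SNE. If the winner is outside $S$, the messages of $G$ block $S$. Otherwise the messages of $L\setminus G$ block $\F\setminus S$.
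\end{proof}

A mechanism may treat its clients very unequally, so we need to measure the power of each one. An \emph{$i$-piece} of a game is a singleton subset of $\F$, or a set that client $i$ blocks alone. Let $\kappa_i(L,v)$ be the least number of $i$-pieces of $(L,v)$ that cover $\F$. A small value means that $i$ is powerful.

\begin{lemma}\label{lem:pair}
Let $i,j$ be distinct players of a game $(L,v)$.
\begin{enumerate}[(a)]
\item Every set blocked by $\{i,j\}$ is the union of a set blocked by $i$, a set blocked by $j$, and at most one further facility.
\item There is $l\in\{i,j\}$ such that every set blocked by $\{i,j\}$ is a union of at most four $l$-pieces.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\{i,j\}$ block $S$, and let $S_1$ be a maximal subset of $S$ blocked by $i$. If $S_1\ne S$, pick $A\in S\setminus S_1$. Then $i$ does not block $S_1\cup\{A\}$, so $j$ blocks the rest of $S$ by Lemma \ref{lem:block}(c).

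(b) Suppose that $i$ blocks a set $S$ that is not a union of two sets blocked by $j$, and that $j$ blocks a set $S'$ that is not a union of two sets blocked by $i$. Both clients block $S\cap S'$. So $j$ does not block $S\setminus S'$, and $i$ does not block $S'\setminus S$. Yet $\{i,j\}$ blocks the union of these two disjoint sets, contradicting Lemma \ref{lem:block}(c). Hence one of the clients, say $l$, can cover each set blocked by the other with two $l$-pieces. Now apply (a).
\end{proof}

\begin{lemma}\label{lem:halve}
Let $i,j$ be distinct players with $\kappa_i(L,v),\kappa_j(L,v)\le\Theta$, where $\Theta$ is a positive integer. In any indexed family of pairwise disjoint subsets of $\F$, fewer than $2\Theta+2^{\Theta^2}$ members are blocked by neither $i$ nor $j$.
\end{lemma}

\begin{proof}
Suppose that there are $2\Theta+2^{\Theta^2}$ such members. Fix a cover of $\F$ by at most $\Theta$ pieces for each of the two clients. Discard the at most $2\Theta$ members that meet a singleton of either cover. Intersecting the other pieces of the two covers gives sets $C_1,\dots,C_c$ with $c\le\Theta^2$. Each of them is blocked by both clients, and together they cover the remaining members.

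We show by induction on $e=0,\dots,c$ that some $2^{c-e}$ of the remaining members have a union $U_e$ such that one of the two clients blocks $U_e\cap(C_1\cup\dots\cup C_e)$. For $e=0$ this set is empty. For the inductive step, the other client blocks $C_{e+1}$, so $\{i,j\}$ blocks $U_e\cap(C_1\cup\dots\cup C_{e+1})$. Divide the $2^{c-e}$ members into two equal halves, which splits this set into two disjoint parts. By Lemma \ref{lem:block}(c), $i$ blocks the first part or $j$ blocks the second. This completes the step.

For $e=c$, one client blocks an entire member of the family, a contradiction.
\end{proof}

The next lemma supplies many powerful clients, provided that the truthful reports matter. It is essential that the constant
\[
\Theta_n=16(3^n+1)\,4^{n2^n}
\]
does not depend on the space or on the mechanism.

\begin{lemma}\label{lem:many}
Let $b,r\ge1$ be integers with $2b+r+2\le k$. Let $v,v'$ be profiles such that $\Range(H,v)\cap\Range(H,v')=\emptyset$ whenever $|H|\le r$. Then there is a set $H$ of at most $b+r+1$ clients with the following property. For every set $K$ of at most $b$ clients, at least $r+1$ clients $i\in H$ satisfy $\kappa_i(H\cup K,v)\le\Theta_n$.
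\end{lemma}

\begin{proof}
Write $\kappa_i(L)=\kappa_i(L,v)$. There are at most $n2^n$ such numbers. So there is a threshold $\theta$ with $16(3^n+1)\le\theta\le\Theta_n$ such that none of them lies in $(\theta,4\theta]$. For $|L|\le k$, let
\[
\Phi(L)=\{i\in L:\kappa_i(L)\le\theta\}.
\]
We establish three properties for sets of size at most $k$.
\begin{enumerate}[label=(P\arabic*)]
\item If $L\subseteq L'$, then $\Phi(L')\cap L\subseteq\Phi(L)$.
\item If $\Phi(L')\subseteq L\subseteq L'$, then $\Phi(L)=\Phi(L')$.
\item If $|H|\le r$, then some $i\notin H$ lies in $\Phi(H+i)$.
\end{enumerate}
The first two are the standard axioms of a path-independent choice function \cite{AM}. Property (P1) follows from Lemma \ref{lem:block}(a).

\medskip\noindent\emph{Proof of (P2).}
Removing one client at a time, we may assume that $L'=L+j$ with $j\notin L$ and $j\notin\Phi(L')$. By (P1), $\Phi(L')\subseteq\Phi(L)$. Let $i\in\Phi(L)$. Each set blocked by $i$ in $(L,v)$ is blocked by $\{i,j\}$ in $(L',v)$. So Lemma \ref{lem:pair}(b) gives $\min\{\kappa_i(L'),\kappa_j(L')\}\le4\theta$. By the choice of $\theta$, this minimum is at most $\theta$. Since $j\notin\Phi(L')$, we get $i\in\Phi(L')$.

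\medskip\noindent\emph{Proof of (P3).}
Call a set \emph{simple at a profile $w$} if it is a singleton, or if some $i\notin H$ blocks it in $(H+i,w)$.

Suppose that $w$ and $w'$ differ only at client $j$, and that $i\notin H$ blocks $S$ in $(H+i,w')$. If $j\in H+i$, then $S$ is simple at $w$. Otherwise $\{i,j\}$ blocks $S$ in $(H+i+j,w')$, which is the same game as $(H+i+j,w)$. By Lemmas \ref{lem:pair}(a) and \ref{lem:block}(a), $S$ is then a union of at most three sets that are simple at $w$. Changing one client at a time, we see that every set simple at $v'$ is a union of at most $3^n$ sets simple at $v$.

For every $w$, the set $\F\setminus\Range(H,w)$ is blocked by the empty coalition in $(H,w)$, so it is simple at $w$ by Lemma \ref{lem:block}(a). The two ranges at $v$ and $v'$ are disjoint, so their complements cover $\F$. Hence $\F$ is a union of at most $3^n+1$ sets simple at $v$.

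It remains to hand these sets to a single client. For distinct $i,j\notin H$, say that $i$ \emph{beats} $j$ if every $j$-piece of $(H+j,v)$ is a union of at most four $i$-pieces of $(H+i,v)$. By Lemma \ref{lem:pair}(b) in $(H+i+j,v)$ and Lemma \ref{lem:block}(a), at least one of any two such clients beats the other. Let $i$ beat the largest number of clients. Every other $j\notin H$ is beaten by $i$ or by a client that $i$ beats, since otherwise $j$ would beat more clients than $i$. Thus $\kappa_i(H+i)\le16(3^n+1)\le\theta$.

\medskip\noindent\emph{Choice of $H$.}
For $|L|\le k-1$, define
\[
\cl(L)=L\cup\{i\notin L:i\notin\Phi(L+i)\}.
\]
By (P1), $L\subseteq L'$ implies $\cl(L)\subseteq\cl(L')$. Moreover, $\cl(\Phi(L))=\cl(L)$. To see this, let $i\in\cl(L)\setminus\Phi(L)$. Then $\Phi(L+i)=\Phi(L)$, trivially if $i\in L$ and by (P2) otherwise. Applying (P2) again gives $\Phi(\Phi(L)+i)=\Phi(L)$, so $i\in\cl(\Phi(L))$.

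Choose $H$ with $|H|\le b+r+1$ to maximize $|\cl(H)|$. Replacing $H$ by $\Phi(H)$, we may assume by (P2) that $H=\Phi(H)$. Let $|K|\le b$, and note that $|H\cup K|\le k-1$.

If $\cl(H)=\C$, then $|H|\ge r+1$ by (P3). By (P1), $\Phi(H\cup K)\subseteq H$. So (P2) gives $\Phi(H\cup K)=H$, as required.

If $\cl(H)\ne\C$, pick $i\notin\cl(H)$. Suppose that $|\Phi(H\cup K)|\le b+r$. Then $H'=\Phi(H\cup K)+i$ has at most $b+r+1$ members, and $\cl(H')$ contains both $i$ and $\cl(H\cup K)\supseteq\cl(H)$. This contradicts the choice of $H$. So $\Phi(H\cup K)$ has at least $b+r+1$ members, and at least $r+1$ of them lie in $H$.
\end{proof}

\subsection{Arbitrary Mechanisms}

We next build a space in which nearby facilities can be traced. Its parameter $q$ can be made as large as we like while $n$ stays fixed.

\begin{lemma}\label{lem:space}
Let $K_1,\dots,K_r$ be a partition of $\C$ with $r\ge2$, let $D\ge1$ be an integer, and let $q$ be a prime. There is a finite rich space in which each facility $Y$ is assigned a profile $v^Y$ and sets $S_1(Y),\dots,S_r(Y)\subseteq\F$, such that:
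\begin{enumerate}[(a)]
\item All entries of $v^Y$ are within distance $r$ of $Y$, and some facility is at distance $D$ from $Y$.
\item Every facility at distance less than $D$ from $Y$ lies in some $S_j(Y)$.
\item For each $j$, the set $\F$ is partitioned into classes of size $q$. As $Y$ ranges over one class, the profiles $v^Y$ agree outside $K_j$, and the sets $S_j(Y)$ are pairwise disjoint.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\F$ be the group of $r\times r$ matrices over $\mathbb F_q[\xi]/(\xi^{D+1})$ that are congruent to the identity modulo $\xi$. Regard entries as polynomials of degree at most $D$, and read indices modulo $r$. Every column of a matrix $M\in\F$ is nonzero. Let $\delta_j(M)$ be the largest degree of a nonzero entry in column $j$, and let $\|M\|=\max_j\delta_j(M)$. Then $\|MM'\|\le\|M\|+\|M'\|$, and $\|M\|=0$ only for the identity. So
\[
d(A,B)=\max\{\|A^{-1}B\|,\|B^{-1}A\|\}
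\]
is a metric on $\F$. Enlarge it to a finite rich space.

For $a\in\mathbb F_q$, let $E_j(a)$ be the identity matrix with the additional entry $a\xi$ in position $(j,j+1)$. For fixed $j$, these matrices form a subgroup $E_j$ of order $q$. Let $\Gamma_j$ be the subgroup generated by all $E_i$ with $i\ne j$. Fix a representative of every left coset of $\Gamma_j$. The profile $v^Y$ places all of $K_j$ at the representative of $Y\Gamma_j$. Finally, let
\[
S_j(Y)=\{A\in\F:\ \delta_{j+1}(A^{-1}Y)\le\delta_j(A^{-1}Y)<D\}.
\]

(a) Order the indices as $j+1,\dots,j+r$. In this order, the generators of $\Gamma_j$ lie in the group of upper unitriangular matrices whose $c$-th superdiagonal has entries in $\mathbb F_q\xi^c$, for every $c$. Hence $\|M\|\le r-1$ for all $M\in\Gamma_j$, and every point of $Y\Gamma_j$ is within distance $r-1$ of $Y$. The facility $(1+\xi^D)Y$ is at distance $D$ from $Y$.

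(b) If $d(A,Y)<D$, choose $j$ to maximize $\delta_j(A^{-1}Y)$. Then $A\in S_j(Y)$.

(c) The classes are the cosets $YE_j$. Since $E_j\subseteq\Gamma_i$ for $i\ne j$, the profiles in one class agree outside $K_j$. Let $A\in S_j(Y)$ and $M=A^{-1}Y$, and let $a\neq0$. The matrix $ME_j(a)$ is obtained from $M$ by adding $a\xi$ times column $j$ to column $j+1$. As $\delta_{j+1}(M)\le\delta_j(M)<D$, the new column has degree exactly $\delta_j(M)+1$, while column $j$ is unchanged. So $A\notin S_j(YE_j(a))$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
The assumptions imply $k\ge25$. Put $b=\lfloor k/3\rfloor\ge0.3k$ and $r=\lceil n/b\rceil$. Since $3\le n/b\le2k/15$, we have $3\le r\le\frac{4n}{3b}$, and
\begin{equation}\label{eq:par}
2b+r+2\le\frac{4k}5+3\le k,\qquad\frac nr-2\ge\frac{3b}4-2\ge\frac k7.
\end{equation}
Partition $\C$ into groups $K_1,\dots,K_r$ of size at most $b$. Let $Q=2\Theta_n+2^{\Theta_n^2}$. Take the space of Lemma \ref{lem:space} with $D=2n^2$ and a prime $q>n^32^nQ$, and fix a $k$-solvable mechanism. We claim that
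\begin{equation}\label{eq:far}
\text{there are }Y\in\F,\ L\subseteq\C\text{ with }|L|\le r,\text{ and }W\in\Range(L,v^Y)\text{ with }d(W,Y)\ge n^2.
\end{equation}

We first choose a suitable $Y$. Consider a tuple $(j,L,i,i')$ with $K_j\subseteq L$, $|L|\le k$, and distinct $i,i'\in L$. Call $Y$ \emph{bad} for this tuple if $\kappa_i(L,v^Y),\kappa_{i'}(L,v^Y)\le\Theta_n$, but neither $i$ nor $i'$ blocks $S_j(Y)$ in $(L,v^Y)$. Within one class of Lemma \ref{lem:space}(c) for this $j$, the game $(L,v^Y)$ does not depend on $Y$, and the sets $S_j(Y)$ are disjoint. By Lemma \ref{lem:halve}, fewer than $Q$ of the $q$ members of the class are bad. There are at most $n^32^n$ tuples, so some facility $Y$ is bad for none of them.

Suppose that \eqref{eq:far} fails. Choose a facility $Y'$ with $d(Y,Y')=2n^2$. Then $\Range(H,v^Y)$ and $\Range(H,v^{Y'})$ are disjoint whenever $|H|\le r$. Let $H$ be the set given by Lemma \ref{lem:many} for $v=v^Y$. For each $j$, at least $r+1$ clients $i\in H$ have $\kappa_i(H\cup K_j,v^Y)\le\Theta_n$. By the choice of $Y$, at least $r$ of them block $S_j(Y)$ in $(H\cup K_j,v^Y)$. We can therefore choose distinct clients $i_1,\dots,i_r\in H$ such that $i_j$ blocks $S_j(Y)$ in $(H\cup K_j,v^Y)$.

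Put $L=\{i_1,\dots,i_r\}$. By Lemma \ref{lem:block}(a), each $i_j$ blocks $S_j(Y)$ in $(L,v^Y)$. By Lemma \ref{lem:block}(b), $L$ blocks the union of these sets. By Lemma \ref{lem:space}(b), the blocking messages produce a winner at distance at least $2n^2$ from $Y$. This contradiction proves \eqref{eq:far}.

Now take $Y,L,W$ as in \eqref{eq:far}, and write $z=d(W,Y)\ge n^2$. Consider the instance in which the liars $L$ are located at $W$ and the other clients are located as in $v^Y$. By Lemma \ref{lem:block}(e), $W$ wins in every SNE. We have $\cost(W)\ge(n-r)(z-r)$ and $\cost(O)\le\cost(Y)\le r(z+n)$. Moreover,
\[
(n-r)(z-r)-(n-2r)(z+n)=rz-n^2+rn+r^2\ge0.
\]
The strong price of stability is therefore at least $(n-2r)/r$, which is at least $k/7$ by \eqref{eq:par}.
\end{proof}

The costly instance has only $O(n/k)$ liars. They exploit the power that the mechanism must grant them in order to remain solvable when there are $k$.

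\subsection{Anonymous Mechanisms}

For anonymous mechanisms we can also match the bounds of Theorems \ref{thm:few} and \ref{thm:general}(a). We use the following finite case of a theorem of Kalton and Roberts.

\begin{theorem}[\cite{KR}]\label{thm:KR}
Let $R$ be a finite set, and let $w:2^R\to\mathbb R$ satisfy $w(\emptyset)=0$ and $|w(S\cup S')-w(S)-w(S')|\le1$ for all disjoint $S,S'$. Then there is $\nu\in\mathbb R^R$ with $|w(S)-\nu(S)|\le45$ for all $S\subseteq R$.
\end{theorem}

\begin{lemma}\label{lem:measure}
Fix an anonymous $k$-solvable mechanism in a rich space, and a game $(L,v)$ with $|L|=k$. Let $w(S)$ be the least size of a coalition that blocks $S$, or $k+1$ if there is none. Then for disjoint $S,S'$,
\begin{equation}\label{eq:add}
w(S)+w(S')-1\le w(S\cup S')\le w(S)+w(S').
\end{equation}
Moreover, some nonnegative vector $\nu$ supported on $\Range(L,v)$ satisfies $|w(S)-\nu(S)|\le45$ for all $S\subseteq\F$.
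\end{lemma}

\begin{proof}
By anonymity, a coalition blocks $S$ exactly when its size is at least $w(S)$. The upper bound in \eqref{eq:add} follows from Lemma \ref{lem:block}(b) if $w(S)+w(S')\le k$, and is trivial otherwise.

For the lower bound, we may assume $w(S)\ge1$, since $w$ is monotone. Let $c=w(S\cup S')$. A coalition of size $w(S)-1$ does not block $S$. If $c\le k$, then Lemma \ref{lem:block}(c) shows that $c-w(S)+1$ other liars block $S'$. If $c=k+1$, then Lemma \ref{lem:block}(d) shows that the remaining $c-w(S)$ liars block $S'$. In both cases $w(S')\le c-w(S)+1$.

Let $R=\Range(L,v)$, so that $w(S)=w(S\cap R)$. Apply Theorem \ref{thm:KR} on $R$ to obtain a vector $\nu_0$, and extend it by zero. Let $P=\{A:\nu_0(A)>0\}$ and $\nu=(\nu_0)_+$. Then
\[
w(S)-45\le\nu_0(S)\le\nu(S)=\nu_0(S\cap P)\le w(S)+45.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:anon}
Let $632\le k\le n/2$.
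\begin{enumerate}[(a)]
\item For every $m\ge2$ with $k\log_2m\le n/2$, there is a metric space with $m$ facilities in which every anonymous $k$-solvable mechanism has strong price of stability at least $1+\frac{k\log_2m}{36n}$.
\item There is a metric space with finitely many facilities in which every anonymous $k$-solvable mechanism has strong price of stability at least $3-\frac{96}{k-44}-\frac{2k}n$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $N,b,c$ be positive integers with $Nb\le n-k$ and $c^N\le m$. Label the facilities by words in $\{1,\dots,c\}^N$, using each word at least once. Let $S_{j,\alpha}$ be the set of facilities whose $j$-th letter is $\alpha$. The space consists of $\F$ and all functions $f:\F\to[1,3]$. We set $d(f,A)=f(A)$, and let all other distances between distinct points be $2$. This is a rich metric space.

Fix a set $L$ of $k$ clients, and $N$ disjoint groups of $b$ other clients. For a word $a$, let $v^a$ place group $j$ at the function that equals $1$ on $S_{j,a_j}$ and $3$ elsewhere. All remaining clients are placed at the constant function $1$. Let $w_a$ be the function of Lemma \ref{lem:measure} for the game $(L,v^a)$.

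If $a$ and $a'$ differ only in position $j$, then
\begin{equation}\label{eq:lip}
w_a(S)\le w_{a'}(S)+b\qquad\text{for all }S.
\end{equation}
This is trivial if the right side exceeds $k$. Otherwise, in $(L,v^a)$, let $b$ liars report the location of group $j$ in $v^{a'}$, and let $w_{a'}(S)$ other liars send messages that block $S$ in $(L,v^{a'})$. Exchanging the messages of those $b$ liars with those of group $j$ gives a play of $(L,v^{a'})$ that contains the blocking messages. By anonymity the winner is unchanged, so it lies outside $S$.

By \eqref{eq:add}, $\sum_\alpha w_{a'}(S_{j,\alpha})\le w_{a'}(\F)+c-1=k+c$. Fix all letters of $a$ except $a_j$, and compare with one fixed word $a'$ that has these letters. By \eqref{eq:lip}, the average of $w_a(S_{j,a_j})$ over $a_j$ is at most $b+1+k/c$. Hence some word $a$ satisfies
\[
\sum_{j=1}^Nw_a(S_{j,a_j})\le N(b+1+k/c).
\]
The vector $\nu$ of Lemma \ref{lem:measure} for this word has $\nu(\F)\ge k-44$ and $\sum_j\nu(S_{j,a_j})\le N(b+46+k/c)$. So the label of some $W\in\Range(L,v^a)$ agrees with $a$ in at most $\beta N$ positions, where
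\[
\beta=\frac{b+46+k/c}{k-44}.
\]
Move the liars to the function that equals $1$ at $W$ and $1+\varepsilon$ elsewhere. By Lemma \ref{lem:block}(e), $W$ wins in every SNE. Its cost is at least $n+2(1-\beta)Nb$, while a facility labeled $a$ costs at most $n+\varepsilon k$. Letting $\varepsilon\to0$, the strong price of stability is at least $1+2(1-\beta)Nb/n$.

For (a), take $c=2$, $N=\lfloor\log_2m\rfloor\ge\frac12\log_2m$ and $b=\lfloor k/8\rfloor\ge k/9$. Then $\beta\le3/4$ because $k\ge632$. For (b), take $c=k$, $N=n-k$, $b=1$ and $m=c^N$, so that $\beta=48/(k-44)$.
\end{proof}

\section{Conclusion}

A small fraction of liars is enough to make Nash equilibria efficient in every metric space \cite{GA}. We have shown that guaranteeing strong equilibria is more demanding. With no bound on the number of facilities, deterministic mechanisms can keep a constant ratio against $\Theta(\sqrt n)$ colluding liars, and beyond this threshold the optimal ratio is $\Theta(k)$. With $m$ facilities, they can be nearly optimal against $o(n/\log m)$ liars.

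Several questions remain. We do not know whether our upper bounds can be attained by mechanisms that accept only location reports, or whether Theorem \ref{thm:anon} holds without anonymity. The space in Theorem \ref{thm:lower} has a number of facilities that is triply exponential in $n$, and it would be interesting to determine how the optimal ratio grows between this extreme and $\log m\approx n/k$. Finally, special spaces such as the Euclidean plane may tolerate a constant fraction of colluding liars for any number of facilities, as the line does.

\end{document}
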